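# The Minimax Regret of Undiscounted Reinforcement Learning in Terms of the Local Variance Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning in an unknown Markov Decision Process (MDP) with $S$ states and $A$ actions, under the average-reward criterion, from one trajectory of length $T$. Talebi and Maillard (2018) proposed to measure the difficulty of this problem by the local variance of the bias function. When this variance is at most $V$, their lower bound is of order $\sqrt{SAVT}$ and the variance term of their upper bound is of order $S\sqrt{AVT}$. They asked whether the gap can be closed. Their upper bound, like all later ones known to us, has further terms that grow with the diameter, the bias span or a mixing time, and $V$ controls none of these. We show that the variance alone determines the minimax regret, and that the *larger* of the two rates is the right one: for all $T$ and all $V\ge1$, the minimax regret is $\widetilde\Theta(\min\{T,S\sqrt{AVT}\})$. The lower bound holds for ergodic MDPs, and the upper bound for all weakly communicating ones. The variance is moreover the critical moment. With a lower moment, $\sqrt T$ regret is impossible. With any higher one, the extra factor $\sqrt S$ disappears for large $T$. We also determine, up to logarithms, the price of not knowing $V$.

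## 1 Introduction

Let $M$ be an MDP with a set $\mathcal S$ of $S\ge3$ states and a set $\mathcal A$ of $A\ge2$ actions. At time $t$ the learner is in state $s_t$ and picks an action $a_t$. It receives a random reward $r_t\in[0,1]$ with mean $\mu(s_t,a_t)$ and moves to a state $s_{t+1}$ drawn from $p_{s_t,a_t}$. The reward and transition laws are unknown, and the system is never reset. For a distribution $p$ and a function $f$ on $\mathcal S$, we write $pf=\sum_xp(x)f(x)$.

Our only standing assumption is that the Bellman optimality equation

$$g^\star+b^\star(s)=\max_{a}\{\mu(s,a)+p_{s,a}b^\star\},\qquad s\in\mathcal S, \tag{1}$$

has a solution with a scalar gain $g^\star$ and a bias function $b^\star$. This holds in every weakly communicating MDP (Puterman, 1994). If there are several solutions, any of them may be used below. We denote a maximizing action in (1) by $\star(s)$.

**Definition 1 (Local variance).** The *fluctuation* of the pair $(s,a)$ is $\xi_{s,a}=b^\star-p_{s,a}b^\star$, seen as a random variable under $p_{s,a}$. The local variance is $\mathbf V^\star_{s,a}=p_{s,a}\xi_{s,a}^2$, and $\mathbf V_{\max}=\max_{s,a}\mathbf V^\star_{s,a}$.

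**Definition 2 (Regret and minimax regret).** The regret of an algorithm is $\mathfrak R_T=Tg^\star-\sum_{t=1}^Tr_t$. For $\alpha\in(1,\infty]$ and $\sigma\ge1$, let $\mathfrak M_\alpha(\sigma)$ be the class of MDPs in which every fluctuation has $L^\alpha$ norm at most $\sigma$. Its minimax regret is

$$\mathfrak R^\star_\alpha(\sigma,T)=\inf_{\text{algorithms}}\ \sup_{M\in\mathfrak M_\alpha(\sigma),\ s_1}\mathbb E[\mathfrak R_T].$$

In particular, $\mathfrak M_2(\sqrt V)$ is the class of MDPs with $\mathbf V_{\max}\le V$.

Classical regret bounds depend on a global quantity, such as the diameter $D$ or the span $\mathrm{sp}(b^\star)=\max b^\star-\min b^\star$. Talebi and Maillard (2018) argued that the local variance should take its place. They gave a lower bound $\Omega(\sqrt{SA\mathbf V_{\max}T})$. For the KL-UCRL algorithm in ergodic MDPs, they gave the upper bound

$$\widetilde O\Big(\sqrt{S\textstyle\sum_{s,a}\mathbf V^\star_{s,a}T}+D\sqrt T\Big),$$

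with additional terms that involve the mixing time. Here and below, $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(SAT/\delta)$, where $\delta$ is the failure probability.

Two questions remain. The first is the one they pose: can the gap of $\sqrt S$ between the two bounds be closed? The second is whether the variance can really *replace* the global quantities. MDPs with $\mathbf V_{\max}\le1$ can have arbitrarily large span and diameter. A bound that contains either of them, even in a term that does not grow with $T$, therefore says nothing about $\mathfrak R^\star_2$.

**Main contributions.** We answer both questions by proving that

$$\mathfrak R_2^\star(\sqrt V,T)=\widetilde\Theta\big(\min\{T,\ S\sqrt{AVT}\}\big)\qquad\text{for all }T\ge1\text{ and }V\ge1 .$$

No global quantity is needed, and the gap closes because the lower bound was loose.

The upper bound comes from a new algorithm, KL-Clip, whose regret is controlled by the one-step fluctuations of the bias alone (Theorem 9). The same theorem gives the minimax dependence on $S$, $A$ and $T$ for every moment $\alpha$, with a phase transition at $\alpha=2$ (Theorem 10). It also attains the best possible trade-off when $V$ is unknown (Corollary 11).

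The analysis has three new ingredients:

- a compression of the bias that preserves its clipped increments;
- a system of accounts that limits the cost of large jumps without estimating their law;
- a convexity inequality that weights each jump by the number of states it passes.

**Related work.** Bounds in terms of the diameter go back to Jaksch et al. (2010), and KL-UCRL is due to Filippi et al. (2010). The span replaces the diameter in Bartlett and Tewari (2009) and Fruit et al. (2018). The rate $\sqrt{\mathrm{sp}(b^\star)SAT}$ was attained for large $T$ by Zhang and Ji (2019) and, efficiently, by Boone and Zhang (2024).

Local variances were proposed as a measure of hardness by Maillard et al. (2014). They also appear in Bourel et al. (2020) and, for episodic problems, in Zanette and Brunskill (2019) and Zhou et al. (2023). Anselmi et al. (2022) obtain a leading term free of the diameter for birth-and-death processes.

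The closest result is that of Zamir et al. (2026). With known rewards and a known bound $H\ge2\,\mathrm{sp}(b^\star)$, they obtain regret $\widetilde O(\sqrt{SA\,\mathrm{Var}}+\Gamma HSA)$. Here $\mathrm{Var}$ is a variance accumulated along the trajectory, and $\Gamma\le S$ is the largest support of a transition law. They prove that the additive term is optimal in the span and in $A$, and that it must grow quadratically in the span when the span is unknown. Their bound removes $\sqrt S$ from the leading term for a fixed MDP, but it is not uniform over $\mathfrak M_2(\sqrt V)$.

Our algorithm borrows several ideas. Its index is the empirical KL-UCB index of Cappé et al. (2013). Truncation under moment assumptions is standard in heavy-tailed bandits (Bubeck et al., 2013). Playing against a target gain is studied by Hajiabolhassan and Ortner (2023). Testing a target by monotone updates of a bounded potential recalls value iteration for energy games (Brim et al., 2011), and updating only the current state follows Efroni et al. (2019). Splitting the estimation error into a part along the true value function and a correction goes back at least to Azar et al. (2017).

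## 2 Background Material and the KL-Clip Algorithm

Fix a scale $d\ge4$, and let $[z]_d=\max\{-d,\min\{z,d\}\}$. The tail and the truncated variances at this scale are

$$\tau_d=\max_{s,a}\,p_{s,a}\big(|\xi_{s,a}|\,\mathbb 1\{|\xi_{s,a}|>d/4\}\big),\qquad \mathbf V^d_{s,a}=p_{s,a}\min\{\xi_{s,a}^2,4d^2\}.$$

They satisfy $\tau_d\le4\mathbf V_{\max}/d$ and $\mathbf V^d_{s,a}\le\mathbf V^\star_{s,a}$.

Whatever its span, the bias can be replaced by a function of span at most $Sd$, at a price of $\tau_d$ per step. It suffices to sort its values and shorten to $d$ every gap longer than $d$. The following lemma is proved in Appendix D.

**Lemma 3 (Compression).** *There is a function $h^\star:\mathcal S\to[0,Sd]$ with the following properties. Put $Z^\star_s=h^\star-h^\star(s)$ and $f_s^\star=[Z_s^\star]_d$.*

*(i) For every pair $(s,a)$,*

$$\mu(s,a)+p_{s,a}f_s^\star\le g^\star+\tau_d,\qquad p_{s,a}(Z_s^\star-d)_+\le\tau_d,\qquad \mathrm{Var}_{p_{s,a}}(f_s^\star)\le\mathbf V^d_{s,a}.$$

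*(ii) If $a=\star(s)$, then $\mu(s,a)+p_{s,a}f_s^\star$ and $\mu(s,a)+p_{s,a}Z_s^\star$ are both within $\tau_d$ of $g^\star$. Moreover, $p_{s,a}\{Z_s^\star<-z/2\}\le4\tau_d/z$ for all $z\ge d$.*

**The KL-Clip algorithm.** The inputs are $T$, $\delta\in(0,1]$ and $d\ge4$. Set

$$L=\log(10S^2AT^2/\delta),\qquad H=Sd,\qquad J=\lceil\log_2S\rceil,\qquad B=20\,SAHL^3 .$$

Let $d_j=2^jd$ for $0\le j<J$, and let $\mathcal E=\{2^{-i}:0\le i\le\lceil\log_2T\rceil\}$.

Let $N_t(s,a)$ be the number of plays of $(s,a)$ before time $t$, and let $\hat\mu_t(s,a)$ and $\hat p_t(\cdot|s,a)$ be the empirical estimates built from all of them. Define

$$U(\hat p,f,\kappa)=\max\{qf:\ q\text{ a distribution on }\mathcal S,\ \mathrm{KL}(\hat p,q)\le\kappa\}.$$

The index of a pair, for a function $f:\mathcal S\to[-d,d]$, is

$$I_t(s,a,f)=\hat\mu_t(s,a)+\sqrt{\kappa}+U\big(\hat p_t(\cdot|s,a),f,\kappa\big),\qquad\kappa=L/N_t(s,a).$$

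If $N_t(s,a)=0$, the index is $1+d$. Unlike in KL-UCRL, the radius has no factor $S$.

The algorithm works in episodes. Each episode has a *target gain* $\gamma$ and a potential $h:\mathcal S\to[0,H]$ that can only decrease. An *option* is a triple $(s,a,\varepsilon)$, where $\varepsilon\in\mathcal E$ is called its *premium*. Each option has $J$ *accounts* $C_j(s,a,\varepsilon)$. Account $j$ records the drops of $h$ larger than $d_j$ that the option has caused, net of the premiums it has paid.

For a state $s$ and a level $y\in[0,h(s)]$, let $f^y(x)=[h(x)-y]_d$ for $x\ne s$, and $f^y(s)=0$. The option $(s,a,\varepsilon)$ is *admissible at level $y$* if

$$I_t(s,a,f^y)\ge\gamma+2J\varepsilon \tag{2}$$

and

$$C_j(s,a,\varepsilon)\le4L(2H-y)\qquad\text{for all }0\le j<J. \tag{3}$$

> **Algorithm 1: KL-Clip.** Set $t=1$ and $\bar\gamma=1$. For episodes $k=1,2,\dots$, as long as $t\le T$:
>
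> 1. Set $t_k=t$, $\gamma=\bar\gamma-B/t_k$ and $h\equiv H$. Set all accounts to $0$.
> 2. While $t<2t_k$ and $t\le T$:
>    - If no option at $s_t$ is admissible at any level in $[0,h(s_t)]$, set $\bar\gamma=\gamma$ and end the episode. Such an episode is called *rejected*.
>    - Otherwise, set $h(s_t)$ to the largest level in $[0,h(s_t)]$ at which some option $(s_t,a_t,\varepsilon_t)$ is admissible. Play $a_t$, and observe $r_t$ and $s_{t+1}$. For each $j$, add $d_j\mathbb 1\{h(s_t)-h(s_{t+1})>d_j\}-\varepsilon_t$ to $C_j(s_t,a_t,\varepsilon_t)$. Increase $t$ by one.

**Remark 4.** The left side of (2) is continuous and non-increasing in $y$, so the largest level exists. It is found by a one-dimensional search around the linear optimization over a KL ball that KL-UCRL already uses. No MDP is ever solved. An episode may be rejected before its first play, but not if $\gamma\le-2J$. Each rejection lowers $\bar\gamma$ by at least $B/T$, so there are $O(T)$ episodes.

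## 3 Regret Lower Bound

All our lower bounds, apart from the classical bandit bound $\sqrt{SAT}$, come from one family of MDPs.

**Theorem 5.** *Let $d\ge1$ and $0<\theta\le1/(2d)$. There are communicating MDPs $M_0,M_1,\dots,M_K$, each with $S$ states and $A$ actions, such that:*

*(i) In $M_0$ the bias is constant. In $M_k$ for $k\ge1$, each fluctuation is either zero or $d$ times a centered Bernoulli variable of parameter $\theta$.*

*(ii) For every algorithm, horizon and initial state, if $\mathbb E[\mathfrak R_T]\le S^2Ad/72$ in $M_0$, then $\mathbb E[\mathfrak R_T]\ge\theta dT/8$ in some $M_k$.*

Define

$$\mathcal R_\alpha=\sigma\,(S^2A)^{1-1/\alpha}\,T^{1/\alpha}.$$

For $\alpha=2$ and $\sigma=\sqrt V$, this is $S\sqrt{AVT}$.

**Corollary 6.** *For all $\alpha\in(1,\infty]$, $\sigma\ge1$ and $T\ge1$,*

$$\mathfrak R_\alpha^\star(\sigma,T)\ge\tfrac1{72}\min\{T,\mathcal R_\alpha\}.$$

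*For $\alpha<\infty$, this remains true if the class is restricted to ergodic MDPs. In addition, $\mathfrak R_\alpha^\star(\sigma,T)\ge c\min\{T,\sqrt{SAT}\}$ for a universal constant $c>0$.*

The proofs are in Appendix A. The learner has to try about $SA$ actions, and each trial costs about one span. This is the familiar source of the additive terms in regret bounds (see Zamir et al., 2026). Our observation is that such trials can be very costly while the variance stays small. We spread the span over a ladder of $S/2$ rungs of height $d$. A trial then costs about $Sd$, whereas the local variance sees only one rung.

For $\alpha=2$, the hard instances have a span of order $\sqrt{VT/A}$, which grows with $T$. The result is therefore consistent with bounds whose leading term, for a fixed MDP, is $\sqrt{SAVT}$.

## 4 Concentration Inequalities and a Rank Inequality

The upper bound uses two tools, both proved in Appendix B. The first concerns the KL index. Part (i) is essentially Proposition 1 of Cappé et al. (2013). Part (ii) is an elementary transportation inequality in the spirit of those of Talebi and Maillard (2018).

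**Lemma 7.** *Let $f:\mathcal S\to\mathbb R$.*

*(i) If $\hat p$ is the empirical law of $n$ independent draws from $p$, then $\mathbb P\big(U(\hat p,f,L/n)<pf\big)\le e(n+1)e^{-L}$.*

*(ii) For every distribution $\hat p$, every $\kappa\ge0$ and every $m\in\mathbb R$,*

$$U(\hat p,f,\kappa)\le\hat pf+2\sqrt{\kappa\,\hat p(f-m)^2}+\kappa\|f-m\|_\infty .$$

The second tool controls the difference $w$ between the learner's potential and $h^\star$. The usual argument telescopes $w^2$ along the trajectory, and it would lose a factor $S$ here. We telescope instead a convex function of $w$ whose curvature is placed where the states are.

Let $\chi(z)$ equal $0$ for $z\le-2d$, $(z+2d)^2/(8d)$ for $|z|\le2d$, and $z$ for $z\ge2d$. For $w:\mathcal S\to\mathbb R$, put

$$\Phi_w(x)=\frac1S\sum_{x'\in\mathcal S}\chi\big(w(x)-w(x')\big).$$

**Lemma 8 (Rank inequality).** *Fix $w$ and a state $s$. Let $\Delta(x)=w(x)-w(s)$. Let $\rho(x)\in\{1,\dots,S\}$ be the number of states $x'$ such that $w(x')$ lies in the closed interval with endpoints $w(s)$ and $w(x)$. Then:*

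*(i) $\sum_x1/\rho(x)\le2(1+\log S)$.*

*(ii) There is $\omega\in[0,1]$, depending only on $w$ and $s$, such that for all $x$,*

$$\Phi_w(x)-\Phi_w(s)\ge\omega\Delta(x)+\frac{\rho(x)\min\{|\Delta(x)|,2d\}^2}{8Sd}.$$

Part (ii) yields a second moment weighted by $\rho$. By part (i), a Cauchy–Schwarz inequality with these weights costs $\log S$ where the unweighted one costs $S$.

## 5 Span-Free Regret Bound for KL-Clip

Let $N(s,a)$ be the number of plays of $(s,a)$ during the $T$ steps.

**Theorem 9 (Span-free regret bound).** *Consider any MDP satisfying (1), any initial state and any $d\ge4$. With probability at least $1-\delta$, the regret of KL-Clip satisfies*

$$\mathfrak R_T\le28\sum_{s,a}\sqrt{(1+\mathbf V^d_{s,a})\,N(s,a)\,L}\;+\;112\,S^2A\,d\,L^4\;+\;70\,J\,\tau_d\,T .$$

Together with Corollary 6, this gives our main result.

**Theorem 10 (Minimax regret).** *Let $\sigma\ge1$ and $T\ge1$. If $1<\alpha\le2$, then $\mathfrak R^\star_\alpha(\sigma,T)=\widetilde\Theta(\min\{T,\mathcal R_\alpha\})$. In particular, for $V\ge1$,*

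$$\tfrac1{72}\min\{T,S\sqrt{AVT}\}\le\mathfrak R_2^\star(\sqrt V,T)\le\widetilde O\big(\min\{T,S\sqrt{AVT}\}\big).$$

*If $2<\alpha\le\infty$, then*

$$\Omega\big(\min\{T,\sqrt{SAT}+\mathcal R_\alpha\}\big)\le\mathfrak R^\star_\alpha(\sigma,T)\le\widetilde O\big(\min\{T,\sigma\sqrt{SAT}+\mathcal R_\alpha\}\big).$$

These upper bounds tune $d$ using $\sigma$. Such tuning cannot be avoided, and varying $d$ traces out the optimal trade-off.

**Corollary 11 (Unknown variance).** *Let $R\ge\sqrt{SAT}+4S^2A$.*

*(i) With $d=R/(S^2A)$ and $\delta=1/T$, KL-Clip has expected regret $\widetilde O(R+S^2A\mathbf V_{\max}T/R)$ in every MDP satisfying (1).*

*(ii) Suppose that an algorithm has expected regret at most $R$ in every communicating MDP with $\mathbf V_{\max}=0$. Then, for each $V\ge1$, there is a communicating MDP with $\mathbf V_{\max}\le V$ in which its expected regret is at least $\min\{T/16,\ S^2AVT/(576R)\}$.*

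For example, taking $R$ of order $S\sqrt{AT}$ gives regret $\widetilde O((1+\mathbf V_{\max})S\sqrt{AT})$ with no prior knowledge of the MDP beyond $S$ and $A$.

If $d/4$ bounds all the fluctuations, then $\tau_d=0$. Theorem 9 and the Cauchy–Schwarz inequality then give

$$\mathfrak R_T=\widetilde O\Big(\sqrt{T\textstyle\sum_{s,a}(1+\mathbf V^\star_{s,a})}+S^2Ad\Big).$$

This is the variance term of Talebi and Maillard without its factor $\sqrt S$. The additive term has the same form as that of Zamir et al. (2026) for dense transitions, with the largest one-step fluctuation in place of the span.

**Remark 12.** The benchmark $Tg^\star$ remains meaningful when the span is huge. Summing Lemma 3(ii) along a trajectory of the policy $\star$ shows that its expected reward, from any state, is within $Sd+T\tau_d$ of $Tg^\star$. For the best $d$, this is $O(S+\sqrt{SVT})$ on $\mathfrak M_2(\sqrt V)$. For $T\ge S$, it is smaller than $S\sqrt{AVT}$ by a factor of order $\sqrt{SA}$.

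**Sketch of proof of Theorem 9.** The full proof is in Appendix C. By (2), the shortfall $\gamma-\mu(s_t,a_t)$ is at most the expected clipped increment of $h$, plus an estimation error, minus a multiple of the premium. The unclipped increments telescope to $O(SH)$ per episode, because $h$ only decreases. Three terms remain.

**Term (a): large drops.** Clipping hides the drops larger than $d$. By (3), an option is no longer played once one of its accounts exceeds $8LH$. The hidden drops are thus covered by the premiums, up to $\widetilde O(H)$ per option and episode. The delicate point is that (3) must never exclude the optimal action too early. As an account of this action grows, (3) forces $h(s)$ down towards $h^\star(s)$. From then on, a large drop of $h$ implies a large drop of $h^\star$, which is rare.

**Term (b): estimation.** Along the fixed function $f_s^\star$, the error is of order $\sqrt{\mathbf V^d_{s,a}L/N_t(s,a)}$. The remainder is at most $\widetilde O(H/N_t(s,a))$ plus a rank-weighted second moment of the increments of $h-h^\star$. Lemma 8 absorbs the latter when we telescope $h+\Phi_{h-h^\star}$ in place of $h$.

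**Term (c): the unknown gain.** Each episode costs at most $B$ relative to its target. A rejection lowers $\bar\gamma$ by $B/t_k$, which repays this cost exactly. The other episodes double the time, so there are only logarithmically many of them.

**Illustration.** Table 1 displays the phase transition. Among the moment conditions, only the variance gives a $\sqrt T$ rate whose leading coefficient is larger than that of a bandit with $SA$ arms.

| Bounded moment of the fluctuations | Minimax regret, up to logarithms |
|---|---|
| $1<\alpha<2$ | $(S^2A)^{1-1/\alpha}\,T^{1/\alpha}$ |
| $\alpha=2$ | $S\sqrt{AT}$ |
| $2<\alpha<\infty$ | $\sqrt{SAT}+(S^2A)^{1-1/\alpha}\,T^{1/\alpha}$ |
| $\alpha=\infty$ | $\sqrt{SAT}+S^2A$ |

*Table 1: Theorem 10 for $\sigma=1$ and $T\ge S^2A$.*

## 6 Conclusion

The local variance of the bias can replace the diameter, the span and the mixing time entirely. Once it does, the factor $\sqrt S$ in the bound of Talebi and Maillard is necessary, and the minimax regret is $\widetilde\Theta(\min\{T,S\sqrt{AVT}\})$. Our upper bound is for a new algorithm, and we make no such claim for KL-UCRL itself.

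Two gaps remain. We have not optimized the logarithmic factors. For $\alpha>2$, our bounds match in $S$, $A$ and $T$, but they differ by a factor $\sigma$ in the term $\sqrt{SAT}$.

## Appendix A. Regret Lower Bound

### A.1 Proof of Theorem 5

Let $m=\lfloor S/2\rfloor$, $n=S-m$ and $\eta=\theta d/2\le1/4$. The states $0,\dots,m-1$ form a ladder, and the states $m,\dots,S-1$ form a ring. All rewards are Bernoulli. The MDP $M_0$ is as follows.

- Action 1 at ladder state $i$, called a *climb*, has mean reward $1/2-\eta$. It leads to $i+1$ with probability $\theta$ and stays at $i$ otherwise.
- Action 1 at a ring state has mean reward $1/2$ and leads to the next state of the ring.
- Every other action has mean reward $1/2$ and leads to state $0$.

The $K=n(A-1)\ge2$ pairs of the third kind that lie on the ring are called *doors*. In $M_k$, door $k$, located at state $x_k$, is replaced by a self-loop with mean reward $1/2+\eta$. All these MDPs are communicating.

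**Proof of (i).** In $M_0$, equation (1) holds with $g^\star=1/2$ and $b^\star=0$.

In $M_k$, take $g^\star=1/2+\eta$. On the ring, let $b^\star(x)$ be $-\eta$ times the number of ring steps from $x$ to $x_k$. On the ladder, let $b^\star(i)=b^\star(m)-(m-i)d$. Since $\eta(n-1)\le md$, the minimum of $b^\star$ is attained at state $0$.

The quantity $\mu(s,a)+p_{s,a}b^\star-b^\star(s)$ equals $1/2+\eta$ for climbs, for ring steps from states other than $x_k$, and for the new self-loop. It is at most $1/2$ for all other pairs. Hence (1) holds. Only climbs have random transitions, and they increase $b^\star$ by $d$ with probability $\theta$.

**Proof of (ii).** Let $R_0$ be the expected regret in $M_0$. In $M_0$, the expected number of climbs is $R_0/\eta$. The expected number of successful climbs is therefore $\theta R_0/\eta=2R_0/d$. Any two plays of doors are separated by at least $m$ successful climbs. So the expected number of plays of doors is at most $1+2R_0/(md)$.

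We have $Km=(A-1)\lfloor S^2/4\rfloor\ge S^2A/9$. The hypothesis thus gives $R_0\le Kmd/8$. It follows that some door $k$ is played in $M_0$ with probability at most $1/K+1/4\le3/4$.

The MDPs $M_0$ and $M_k$ behave identically until door $k$ is played. In $M_k$, it is therefore never played with probability at least $1/4$. Every other pair of $M_k$ has mean reward at most $g^\star-\eta$, and door $k$ has mean reward $g^\star$. The expected regret in $M_k$ is thus at least $\eta T/4=\theta dT/8$. ∎

### A.2 Proof of Corollary 6

The fluctuations in Theorem 5 have $L^\alpha$ norm strictly less than $(2\theta)^{1/\alpha}d$. We choose the parameters so that this quantity equals $\sigma$.

- If $\mathcal R_\alpha\le T$, then $T\ge S^2A$. Take $d=\mathcal R_\alpha/(S^2A)\ge1$ and $\theta=S^2A/(2T)$, so that $\theta d\le1/2$. The two thresholds in Theorem 5(ii) are $\mathcal R_\alpha/72$ and $\mathcal R_\alpha/16$.
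- If $\mathcal R_\alpha>T$, define $d\ge1$ by $d^{1-1/\alpha}=\sigma$, and take $\theta=1/(2d)$. Then $S^2Ad>T$, and the thresholds are at least $T/72$ and $T/16$.

This proves the first bound.

To obtain ergodic MDPs, let $\mathsf u$ be the uniform law on $\mathcal S$ and let $\zeta>0$ be small. In each MDP of the family, replace $p_{s,a}$ by $(1-\zeta)p_{s,a}+\zeta\mathsf u$, and add $\zeta(p_{s,a}-\mathsf u)b^\star$ to $\mu(s,a)$. The new MDP is ergodic, its mean rewards lie in $[0,1]$, and $(g^\star,b^\star)$ still solves (1). As $\zeta\to0$, the expected regret of any given algorithm converges to its original value. For $\alpha<\infty$, so do the $L^\alpha$ norms of the fluctuations, which are therefore at most $\sigma$ for small $\zeta$.

For the last bound, arrange all the states in a ring. Let action 1 move along the ring with reward $0$, and let the other actions be self-loops with Bernoulli rewards. All fluctuations vanish. An algorithm for this MDP can be simulated, with no larger regret, in a bandit with $K'=S(A-1)$ Bernoulli arms: during a move, pull any arm and ignore the outcome. The minimax expected regret of such a bandit is at least a universal constant times $\min\{T,\sqrt{K'T}\}$ (Auer et al., 2002, Theorem 5.1 and its proof). ∎

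## Appendix B. Concentration Inequalities and the Rank Inequality

### B.1 Proof of Lemma 7

(i) If $pf=\max f$, then $\hat pf=pf$ almost surely, and there is nothing to prove. Otherwise let $X=(\max f-f)/(\max f-pf)$, so that $X\ge0$ and $pX=1$.

Let $\lambda_*$ maximize $\phi(\lambda)=\hat p\log(1-\lambda+\lambda X)$ over $[0,1]$. Put $q_0=\hat p/(1-\lambda_*+\lambda_*X)$ on the support of $\hat p$, and $q_0=0$ elsewhere. The derivatives of $\phi$ at $\lambda_*$ towards $0$ and towards $1$ are non-positive. This gives $\sum_xq_0(x)\le1$ and $q_0X\le1$.

Add the missing mass at a maximizer of $f$, where $X=0$. We obtain a distribution $q$ with $qf\ge pf$ and $\mathrm{KL}(\hat p,q)\le\phi(\lambda_*)$. Hence $U(\hat p,f,L/n)<pf$ implies $n\phi(\lambda_*)>L$.

For $\lambda=(n\lambda_*+z)/(n+1)$ with $z\in[0,1]$, we have $e^{n\phi(\lambda)}\ge(\frac n{n+1})^ne^{n\phi(\lambda_*)}$. Therefore

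$$e^{n\phi(\lambda_*)}\le e(n+1)\int_0^1e^{n\phi(\lambda)}\,d\lambda .$$

The integral has expectation $1$, and Markov's inequality concludes.

(ii) If $\mathrm{KL}(\hat p,q)\le\kappa$, then $\sum_x(\sqrt{q(x)}-\sqrt{\hat p(x)})^2\le\kappa$, by the standard comparison with the Hellinger distance. Write

$$q-\hat p=(\sqrt q-\sqrt{\hat p})^2+2\sqrt{\hat p}\,(\sqrt q-\sqrt{\hat p}).$$

Multiply by $f-m$, sum over the states, and apply the Cauchy–Schwarz inequality to the second term. ∎

### B.2 Proof of Lemma 8

(i) Sort the states with $\Delta(x)\ge0$ by increasing $\Delta$. The $i$-th of them has $\rho\ge i$. The same holds for the states with $\Delta(x)<0$, sorted by increasing $|\Delta|$. Each group contributes at most $1+\log S$.

(ii) We have $0\le\chi'\le1$. Moreover, $\chi''$ equals $1/(4d)$ on $(-2d,2d)$ and vanishes outside. Take $\omega=\frac1S\sum_{x'}\chi'(w(s)-w(x'))$.

Fix $x$ and $x'$. Let $z_0=w(s)-w(x')$ and $z_1=w(x)-w(x')$, and let $\mathcal I$ be the segment joining them. By Taylor's formula,

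$$\chi(z_1)-\chi(z_0)-\chi'(z_0)\Delta(x)=\int_{\mathcal I}|z_1-z|\,\chi''(z)\,dz\ge0 .$$

If $x'$ is one of the states counted by $\rho(x)$, then $0\in\mathcal I$. In that case $\mathcal I\cap[-2d,2d]$ has length $\ell\ge\min\{|\Delta(x)|,2d\}$, and the integral is at least $\ell^2/(8d)$. Averaging over $x'$ gives the claim. ∎

## Appendix C. Regret Upper Bound for KL-Clip

Write $\tau=\tau_d$. We use freely that $2d\le H$, that $d_j\le H\le2^Jd$, and that $L$ is at least each of

$$4,\quad J,\quad|\mathcal E|,\quad2(1+\log S),\quad2(1+\log T).$$

Since $\mathfrak R_T\le T$, we may assume $8\tau\le1$. Let $\varepsilon^\star$ be the smallest element of $\mathcal E$ that is at least $8\tau$, so that $\varepsilon^\star\le16\tau+1/T$. Put $g'=g^\star-\tau-2J\varepsilon^\star$. Then

$$T(g^\star-g')\le33J\tau T+2J. \tag{4}$$

If $g'<0$, then $\mathfrak R_T\le T(g^\star-g')$ and Theorem 9 follows. So we assume $g'\ge0$.

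**Notation.** Let $\gamma_t$ and $h_t$ be the target and the potential at the moment when $a_t$ is played. Write $p_t$, $\mu_t$ and $W_t$ for $p_{s_t,a_t}$, $\mu(s_t,a_t)$ and $\mathbf V^d_{s_t,a_t}$. Let $\Delta_t$, $\rho_t$ and $\omega_t$ be given by Lemma 8 for the function $w_t=h_t-h^\star$ and the state $s_t$. Define the following functions of the next state:

$$Z_t=h_t-h_t(s_t),\qquad f_t=[Z_t]_d,\qquad f_t^\star=f^\star_{s_t},\qquad u_t=f_t-f_t^\star,$$

$$X_t=(-Z_t-d)_+,\qquad O_t=(Z^\star_{s_t}-d)_+,\qquad G_t=\frac{\rho_tu_t^2}{8H},$$

$$Y_t=(1+\omega_t)u_t+G_t-O_t,\qquad \Psi_t=h_t+\Phi_{w_t}.$$

All of them are determined before $s_{t+1}$ is drawn.

Since $\Delta_t=Z_t-Z^\star_{s_t}$ and clipping is 1-Lipschitz, we have $|u_t|\le\min\{|\Delta_t|,2d\}$. We also have $u_t^2\le8HG_t$, $G_t\le d/2$ and $O_t\le H$. Hence

$$|Y_t|\le4H,\qquad Y_t^2\le3(4u_t^2+G_t^2+O_t^2)\le100H(G_t+O_t). \tag{5}$$

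**The good event.** The observations made at successive plays of a fixed pair, or of a fixed option, are i.i.d., because each play is chosen before its outcome is seen. We extend these sequences by independent draws when necessary.

In (E1)–(E3) below, $(s,a)$ is any pair and $1\le n\le T$. We write $p=p_{s,a}$ and $\kappa=L/n$, and $\hat\mu,\hat p$ are computed from the first $n$ observations of the pair.

- **(E1)** $|\hat\mu-\mu(s,a)|\le\sqrt\kappa$.
- **(E2)** $|(\hat p-p)f_s^\star|\le2\sqrt{\mathbf V^d_{s,a}\kappa}+H\kappa$, and $|\hat p(x)-p(x)|\le\sqrt{2p(x)\kappa}+\kappa$ for all $x$.
- **(E3)** $U(\hat p,f_s^\star,\kappa)\ge pf_s^\star$.
- **(E4)** For all $s$ and $j$, consider any $n$ consecutive plays among the first $T$ plays of the option $(s,\star(s),\varepsilon^\star)$. At most $n\varepsilon^\star/d_j+L$ of them lead to a state with $Z_s^\star<-d_j/2$.
- **(E5)** $\sum_{t=1}^TY_t(s_{t+1})\ge\sum_{t=1}^T\big(p_tY_t-\frac{p_tY_t^2}{200H}\big)-200HL$.

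We bound the failure probabilities by union bounds.

- By Hoeffding's inequality, (E1) fails with probability at most $2SATe^{-L}$.
- By Bernstein's inequality and Lemma 3(i), (E2) fails with probability at most $2(S+1)SATe^{-L}$.
- By Lemma 7(i), (E3) fails with probability at most $6SAT^2e^{-L}$.
- In (E4), each play is counted with probability at most $4\tau/d_j\le\varepsilon^\star/(2d_j)$, by Lemma 3(ii). The exponential of the count thus has mean at most $e^{n\varepsilon^\star/d_j}$. So (E4) fails with probability at most $SJT^2e^{-L}$.
- For (E5), apply $e^z\le1+z+z^2$, valid for $|z|\le1$, to $z=-Y_t(s_{t+1})/(200H)$. This gives an exponential supermartingale, and (E5) fails with probability at most $e^{-L}$.

The total is at most $10S^2AT^2e^{-L}=\delta$. From now on we assume (E1)–(E5). The next three lemmas are proved after the theorem.

**Lemma 13 (Optimism).** *No episode with target $\gamma\le g'$ is rejected.*

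**Lemma 14 (Estimation error).** *Let $n_t=\max\{1,N_t(s_t,a_t)\}$ and $\beta_t=(2+6\sqrt{W_t})\sqrt{L/n_t}+102HL^2/n_t$. For all $t$,*

$$I_t(s_t,a_t,f_t)\le\mu_t+p_tf_t+\tfrac14p_tG_t+\beta_t .$$

**Lemma 15 (Cost of an episode).** *Summing over the steps of any one episode,*

$$\sum_t\big(\Psi_t(s_{t+1})-\Psi_t(s_t)+2X_t(s_{t+1})-2J\varepsilon_t\big)\le B.$$

*Proof of Theorem 9.* Let $K$ be the number of episodes, including those with no play.

**Step 1: telescoping.** We have $Z_t\ge f_t-X_t$ and $Z^\star_{s_t}\le f_t^\star+O_t$, so $\Delta_t\ge u_t-X_t-O_t$. Lemma 8(ii) gives, at every next state,

$$\Psi_t-\Psi_t(s_t)\ge Z_t+\omega_t\Delta_t+G_t\ge f_t^\star+Y_t-2X_t .$$

Evaluate this at $s_{t+1}$ and sum over $t$. Lemma 15 and (E5) yield

$$KB\ge\sum_{t=1}^T\Big(f_t^\star(s_{t+1})-2J\varepsilon_t+p_tY_t-\frac{p_tY_t^2}{200H}\Big)-200HL. \tag{6}$$

**Step 2: the drift.** By Lemma 3(i), $p_tO_t\le\tau$. Together with (5), this gives

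$$p_tY_t-\frac{p_tY_t^2}{200H}\ge p_tu_t+\omega_tp_tu_t+\tfrac12p_tG_t-\tfrac32\tau. \tag{7}$$

The option played satisfies (2) with $f^y=f_t$. By Lemma 14,

$$p_tu_t\ge\gamma_t+2J\varepsilon_t-\mu_t-p_tf_t^\star-\tfrac14p_tG_t-\beta_t. \tag{8}$$

Lemma 3(i) gives $\mu_t+p_tf_t^\star\le g^\star+\tau$. Since $0\le\omega_t\le1$, inequality (8) implies

$$\omega_tp_tu_t\ge-(g^\star-\gamma_t)_+-\tau-\tfrac14p_tG_t-\beta_t. \tag{9}$$

Substitute (7), (8) and (9) into (6). The terms in $G_t$ cancel, and so do the premiums. We obtain

$$\sum_t(\gamma_t-r_t)\le KB+Q+\sum_t(g^\star-\gamma_t)_++2\sum_t\beta_t+\tfrac52\tau T+200HL, \tag{10}$$

where $Q=\sum_t\big(\mu_t-r_t+p_tf_t^\star-f_t^\star(s_{t+1})\big)$.

**Step 3: the targets.** Let $\bar\gamma_k$ be the value of $\bar\gamma$ at the start of episode $k$. Let $\bar\gamma_{K+1}$ be its final value, and put $t_{K+1}=T+1$. By Lemma 13, $\bar\gamma_k\ge g'$ for all $k$.

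Episode $k$ has target $\gamma^{(k)}=\bar\gamma_k-B/t_k$ and length $\ell_k=t_{k+1}-t_k\le t_k$. If it is rejected, then $\bar\gamma_{k+1}=\gamma^{(k)}$, and

$$t_{k+1}\bar\gamma_{k+1}-t_k\bar\gamma_k=\ell_k\gamma^{(k)}-B .$$

If it is not rejected, the same difference equals $\ell_k\bar\gamma_k\le\ell_k\gamma^{(k)}+B$. Every non-rejected episode except the last one doubles the time, so there are at most $1+\log_2T\le L$ of them. Summing over $k$, and using $t_1\bar\gamma_1=1$ and $\bar\gamma_{K+1}\ge g'\ge0$, we get

$$\sum_t(g'-\gamma_t)+KB\le1+2BL. \tag{11}$$

At any step $t$ of episode $k$, we also have $g'-\gamma_t\le B/t_k\le2B/t$. Hence

$$\sum_t(g^\star-\gamma_t)_+\le T(g^\star-g')+BL. \tag{12}$$

**Step 4: summing up.** Decompose the regret as

$$\mathfrak R_T=T(g^\star-g')+\sum_t(g'-\gamma_t)+\sum_t(\gamma_t-r_t).$$

By (4), (10), (11) and (12),

$$\mathfrak R_T\le Q+2\sum_t\beta_t+3BL+70J\tau T+200HL+4J+1 .$$

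Grouping the terms of $Q$ by pair, (E1) and (E2) give

$$Q\le\sum_{s,a}\Big(1+2\sqrt{\mathbf V^d_{s,a}}\Big)\sqrt{N(s,a)L}+SAHL .$$

Over the plays of one pair, $\sum n_t^{-1/2}\le2\sqrt{N(s,a)}$ and $\sum n_t^{-1}\le2+\log T\le L$. Therefore

$$2\sum_t\beta_t\le\sum_{s,a}\Big(8+24\sqrt{\mathbf V^d_{s,a}}\Big)\sqrt{N(s,a)L}+204\,SAHL^3 .$$

Finally, $9+26\sqrt v\le28\sqrt{1+v}$ for all $v\ge0$. Since $L\ge4$,

$$3BL+204\,SAHL^3+(SAHL+200HL+4J+1)\le(60+51+1)\,SAHL^4 .$$

As $H=Sd$, the theorem follows. ∎

### C.1 Proof of Lemma 13

We show by induction that $h\ge h^\star$ throughout the episode and that no rejection occurs. Initially $h\equiv H\ge h^\star$. Suppose that $h\ge h^\star$ has held so far, and let $s$ be the current state. It suffices to prove that the option $o=(s,\star(s),\varepsilon^\star)$ is admissible at level $y=h^\star(s)$.

**Condition (2).** We have $f^y\ge f_s^\star$, and the index is monotone in $f$. By (E1), (E3) and Lemma 3(ii),

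$$I_t(s,\star(s),f^y)\ge\mu(s,\star(s))+p_{s,\star(s)}f_s^\star\ge g^\star-\tau\ge\gamma+2J\varepsilon^\star .$$

The first inequality also holds for an unplayed pair, whose index is $1+d$.

**Condition (3).** Fix $j$, and let $\Lambda=4L(2H-h^\star(s))$. Let $c_0=0,c_1,\dots,c_n$ be the values of $C_j(o)$ after the successive plays of $o$ so far in the episode. We must show that $c_n\le\Lambda$.

Since $\Lambda\ge4LH\ge2Ld_j$, there is a last index $i$ with $c_i\le\Lambda-2Ld_j$. If $i=n$, we are done. Otherwise $c_{i+1}\le\Lambda-2Ld_j+d_j$.

Consider one of the plays numbered $i+2,\dots,n$, made at time $t'$. The account exceeded $\Lambda-2Ld_j$ just before this play, so (3) forced

$$h_{t'}(s)<h^\star(s)+d_j/2 .$$

Since $h_{t'}\ge h^\star$, a drop $h_{t'}(s)-h_{t'}(s_{t'+1})>d_j$ then implies $Z_s^\star(s_{t'+1})<-d_j/2$. By (E4), these $n'=n-i-1$ plays increase the account by at most

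$$d_j(n'\varepsilon^\star/d_j+L)-n'\varepsilon^\star=Ld_j .$$

Hence $c_n\le\Lambda-2Ld_j+d_j+Ld_j\le\Lambda$. ∎

### C.2 Proof of Lemma 14

For an unplayed pair, the index is $1+d$, while $p_tf_t\ge-d$ and $\beta_t\ge1+2d$. The claim holds in that case.

Otherwise, drop the subscript $t$ and let $\kappa=L/n_t$. We use the decomposition

$$U(\hat p,f,\kappa)-pf=\big(U(\hat p,f,\kappa)-\hat pf\big)+(\hat p-p)f^\star+(\hat p-p)u .$$

**First term.** Let $F=f-pf^\star$. Then $|F|\le2d$, and $pF^2\le2W+2pu^2\le2W+16H\,pG$. By (E2), $\hat p(x)\le2p(x)+2\kappa$ for all $x$. Thus

$$\hat pF^2\le2pF^2+8Sd^2\kappa\le4W+32H\,pG+4H^2\kappa .$$

By Lemma 7(ii), the first term is at most $4\sqrt{W\kappa}+12\sqrt{H\kappa\,pG}+5H\kappa$.

**Second term.** By (E2), it is at most $2\sqrt{W\kappa}+H\kappa$.

**Third term.** By (E2), the Cauchy–Schwarz inequality and Lemma 8(i),

$$(\hat p-p)u\le\sqrt{2\kappa}\,\sqrt{p(\rho u^2)}\,\sqrt{\textstyle\sum_x1/\rho(x)}+2Sd\kappa\le4\sqrt{HL\kappa\,pG}+2H\kappa .$$

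Since $L\ge4$, the three terms add up to at most

$$6\sqrt{W\kappa}+10\sqrt{HL\kappa\,pG}+2HL\kappa\le6\sqrt{W\kappa}+\tfrac14pG+102HL\kappa .$$

It remains to add the reward part of the index, $\hat\mu+\sqrt\kappa$, which is at most $\mu+2\sqrt\kappa$ by (E1). ∎

### C.3 Proof of Lemma 15

Since $|w_t|\le H$, we have $0\le\Psi_t\le3H$. Within an episode, $h_t$ differs from $h_{t-1}$ only at $s_t$, where it is smaller by some amount $e_t\ge0$. As $\chi$ is 1-Lipschitz, $\Psi_{t-1}(s_t)-\Psi_t(s_t)\le2e_t$. The amounts $e_t$ add up to at most $SH$ over the episode. By telescoping,

$$\sum_t\big(\Psi_t(s_{t+1})-\Psi_t(s_t)\big)\le3H+2SH\le4SH .$$

Next, every $z\le H$ satisfies $(z-d)_+\le\sum_{j<J}d_j\mathbb 1\{z>d_j\}$. Indeed, if $d_i<z\le2d_i$, the right side equals $2d_i-d$. Apply this to $z=h_t(s_t)-h_t(s_{t+1})$. It shows that $\sum_t(X_t(s_{t+1})-J\varepsilon_t)$ is at most the sum of all the accounts at the end of the episode.

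By (3), an option is played only when its accounts are at most $8LH$, and a play adds at most $H$ to each of them. So no account exceeds $9LH$. There are $SA|\mathcal E|J\le SAL^2$ accounts. The sum in the lemma is therefore at most $4SH+18\,SAHL^3\le B$. ∎

### C.4 Proofs of Theorem 10 and Corollary 11

The lower bounds in Theorem 10 follow from Corollary 6. For the upper bounds, we may assume $\mathcal R_\alpha\le T$, which implies $T\ge S^2A$. Run KL-Clip with $\delta=1/T$ and

$$d=\frac{4\mathcal R_\alpha}{S^2A}=4\sigma\Big(\frac T{S^2A}\Big)^{1/\alpha}\ge4 .$$

The failure event adds at most $1$ to the expected regret.

For finite $\alpha$, we have $\tau_d\le\sigma^\alpha(d/4)^{1-\alpha}=\mathcal R_\alpha/T$. For $\alpha=\infty$, we have $\tau_d=0$. The last two terms in Theorem 9 are therefore $\widetilde O(\mathcal R_\alpha)$.

The first term is at most $28\sqrt{SAT(1+W)L}$, where $W=\max_{s,a}\mathbf V^d_{s,a}$. If $\alpha\ge2$, then $W\le\sigma^2$. If $\alpha\le2$, then $W\le\sigma^\alpha(2d)^{2-\alpha}$, which gives $SATW\le8\mathcal R_\alpha^2$, and we also have $SAT\le\mathcal R_\alpha^2$. This proves Theorem 10.

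Corollary 11(i) follows from Theorem 9, using $\tau_d\le4\mathbf V_{\max}/d$ and

$$\sqrt{SAT(1+\mathbf V_{\max})}\le2R+SA\mathbf V_{\max}T/R .$$

For (ii), apply Theorem 5 with $d=\max\{2V,\ 72R/(S^2A)\}$ and $\theta=V/d^2$. Then $\theta d\le1/2$, every $M_k$ has $\mathbf V_{\max}\le\theta d^2=V$, and $M_0$ has $\mathbf V_{\max}=0$. The expected regret in $M_0$ is at most $R\le S^2Ad/72$. In some $M_k$, it is therefore at least $VT/(8d)=\min\{T/16,\ S^2AVT/(576R)\}$. ∎
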